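# Optimal operator shadows: magic capacity sets the cost of Pauli fidelity estimation for product targets

Claude

*Autonomous unpublished manuscript*

## Abstract

An importance-sampled operator shadow estimates a known observable by measuring one Pauli string, with outcome $\pm1$, on each copy of an unknown state. We determine how far this method can be improved within that measurement model, allowing adaptivity and arbitrary post-processing. For every observable, sampling a nearby operator is optimal up to constant factors in the copy number and the precision. We then evaluate this optimum for fidelity estimation. Let the target be a product of $n$ pure states of bounded size, possibly followed by a Clifford circuit. At fixed precision $\epsilon\le1/6$, the logarithm of the sample complexity is $\Theta(\sqrt V)$ up to an additive $O(\log n)$, where $V$ is the variance of the logarithmic Pauli spectrum, known as the magic capacity. For tensor powers of the standard magic states we find the exact leading exponent at every fixed $\epsilon<1/2$. For example, $|T\rangle^{\otimes n}$ at $\epsilon=1/(1+\cosh\pi)$ takes $\exp[(2.93\ldots+o(1))\sqrt n]$ copies, whereas importance sampling takes about $1.457^n$.

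## I. Introduction

The expectation value of an observable $O=\sum_Ph_PP$ can be estimated by measuring a random Pauli string on each copy of a state. Flammia and Liu [1] and da Silva *et al.* [2] used this idea to estimate the fidelity with a pure target, sampling $P$ in proportion to $h_P^2$. Guo, Pan and Rebentrost [3] sample in proportion to $|h_P|$ and call the result an *operator shadow*. Their method uses $O(\|h\|_1^2/\epsilon^2)$ copies.

For fidelity estimation, these costs are exponential in the magic of the target. Leone *et al.* [4] bounded the cost of the protocol of Refs. [1, 2] from both sides by exponentials of stabilizer Rényi entropies. Park *et al.* [5] showed that $\ell_1$-sampling has the best variance bound among power-law sampling rules. Stronger measurements can do better, such as random Clifford bases [6] or Pauli bases with all outcome bits kept [7]. These results leave open what is achievable with the measurements of Ref. [3].

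In this paper, we answer this question for product targets. The optimal cost is governed by the fluctuation of $-\ln\langle P\rangle^2$ under the characteristic distribution of the target. The mean of this variable is a stabilizer entropy. Its variance $V$ is the *magic capacity* of Tarabunga and Haug [8]. For products of $n$ pure states of bounded size and fixed $\epsilon\le1/6$, we show that $\exp[\Theta(\sqrt V)\pm O(\log n)]$ copies are necessary and sufficient (Theorem 4). For tensor powers of a state whose nonzero, nonidentity Pauli expectations share one modulus $r<1$, we compute the constant in the exponent as an elliptic integral (Theorem 5). The unknown state is arbitrary throughout.

Several of our tools have precedents.

- The near-optimality of biased linear estimators goes back to Donoho and Liu and to Juditsky and Nemirovski [9]. Ref. [10] applied it to fidelity estimation with fixed settings. Theorem 1 is an instance of this principle.
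- Approximations of projectors with square-root degree come from the AND function [11] and are used in many-body theory [12]. Our rule for combining terms of unequal cost parallels variable-time search [13].
- Our general lower bound is modeled on entanglement spread [14].
- Reducing a symmetric estimation problem to an extremal problem for analytic functions follows work on population recovery [15].

## II. Preliminaries

We write $\|\cdot\|_\infty$, $\|\cdot\|_F$ and $\|\cdot\|_{\rm tr}$ for the spectral, Frobenius and trace norms. For a matrix $G=\sum_Pg_PP$ on $m$ qubits, the *Pauli norm* is $\|G\|_{\mathcal P}=\sum_P|g_P|$. It is submultiplicative, multiplicative under tensor products, and Clifford invariant. Every computational-basis matrix unit $|x\rangle\langle y|$ has Pauli norm $1$.

We identify a pure state $\psi$ with its projector and write $\langle P\rangle=\mathrm{Tr}[P\psi]$. Its characteristic distribution is $\Xi(P)=2^{-m}\langle P\rangle^2$. For $P\sim\Xi$, set
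$$Y=-\ln\langle P\rangle^2,\qquad V(\psi)=\mathbb V[Y].$$
The magic capacity $V$ is Clifford invariant and additive under tensor products.

We use two classical facts.

**Berry–Esseen inequality** [16]. Let $Y_i$ be independent, with total variance $V>0$. The distribution function of their standardized sum differs from the standard normal one by at most $V^{-3/2}\sum_i\mathbb E|Y_i-\mathbb EY_i|^3$.

**Coppersmith–Rivlin inequality** [17]. A real polynomial of degree $d\le n$ that is bounded by $1$ on $\{0,\dots,n\}$ is bounded by $Ce^{Cd^2/n}$ on $[0,n]$, for a universal $C$.

## III. Smoothed operator shadow

**Problem 1 (Estimation with one Pauli string per copy).** An observable $O$ is known and copies of an arbitrary state $\rho$ are given. On each copy, choose one Pauli string, possibly at random and depending on earlier outcomes, and observe its $\pm1$ outcome. Estimate $\mathrm{Tr}[O\rho]$ within $\epsilon$ with probability at least $2/3$. Let $N(O,\epsilon)$ be the least number of copies that suffices for all $\rho$.

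**Definition 1 (Smoothed Pauli norm).** For $\delta\ge0$, let
$$\Lambda_\delta(O)=\min\Big\{\sum_{P\ne I}|g_P|\;:\;G=G^\dagger,\ \|G-O\|_\infty\le\delta\Big\}.$$

The minimizer may contain strings that do not occur in $O$.

**Theorem 1 (Optimality of smoothing).** For every observable $O$ and $0<\eta\le\epsilon$,
$$\frac{\eta\,\Lambda_{\epsilon+\eta}(O)^2}{162\,\epsilon^3}\le N(O,\epsilon)\le\Big\lceil\frac{3\Lambda_{\epsilon-\eta}(O)^2}{\eta^2}\Big\rceil .$$

*Proof.* For the upper bound, apply the estimator of Ref. [3] to the minimizer for $\Lambda=\Lambda_{\epsilon-\eta}(O)$. Draw $P\ne I$ with probability $|g_P|/\Lambda$, observe the outcome $o$, and record $g_I+\Lambda\,\mathrm{sign}(g_P)\,o$. The bias is at most $\epsilon-\eta$ and the variance is at most $\Lambda^2$. Chebyshev's inequality gives the claim.

For the lower bound, let $0<\lambda<\Lambda_{\epsilon+\eta}(O)$. Then $O$ lies outside the closed convex set of Hermitian matrices
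$$\{E+G+cI:\ \|E\|_\infty\le\epsilon+\eta,\ \|G\|_{\mathcal P}\le\lambda,\ c\in\mathbb R\}.$$
A separating hyperplane gives a traceless Hermitian $\Delta$ with
$$\mathrm{Tr}[O\Delta]>(\epsilon+\eta)\|\Delta\|_{\rm tr}+\lambda t,\qquad t=\max_P|\mathrm{Tr}[P\Delta]|.$$
Rescale so that $\mathrm{Tr}[O\Delta]=2\epsilon+\eta$. Then $t\le3\epsilon/\lambda$ and $s:=1-\|\Delta\|_{\rm tr}/2\ge\eta/(4\epsilon)$.

Let $\Delta_\pm$ be the positive and negative parts of $\Delta$. The states $\rho_\pm=\Delta_\pm+sI/2^m$ have expectation values more than $2\epsilon$ apart. For any $P\ne I$, each outcome has probability at least $s/2$ under both states, and these probabilities differ by at most $t/2$. The $\chi^2$-divergence of one measurement, and hence its relative entropy, is at most $t^2/s$.

By the chain rule, the transcripts of an adaptive $N$-copy protocol have relative entropy at most $Nt^2/s$. Their total variation distance is at least $1/3$, so Pinsker's inequality gives $Nt^2/s\ge2/9$. Now let $\lambda\uparrow\Lambda_{\epsilon+\eta}(O)$. ∎

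If $\ell$ independent commuting strings are measured jointly on each copy, the lower bound loses only a factor $2^\ell$. Indeed, each outcome has probability at least $s2^{-\ell}$, and by Parseval's identity the squared differences of the probabilities sum to at most $t^2$.

For a pure state $\psi$ and $\epsilon<1/2$, we have $N(\psi,\epsilon)\ge1$, and the minimizer for $\Lambda_{\epsilon+\eta}(\psi)$ has $|g_I|\le2$. Theorem 1 therefore provides, for $0<\eta\le\epsilon$, a Hermitian $G$ with
$$\|G-\psi\|_\infty\le\epsilon+\eta,\qquad\|G\|_{\mathcal P}^2\le50\,N(\psi,\epsilon)/\eta.\tag{1}$$

### A. Explicit construction for a sum of observables

We next smooth the projector onto the common kernel of several observables. The logarithms of their Pauli norms add in quadrature, and the observables need not commute.

**Theorem 2 (Smoothing a kernel projector).** Let $H=\sum_{j=1}^MO_j$ with $0\preceq O_j\preceq I$, and let $\Pi$ project onto $\ker H$. Suppose all nonzero eigenvalues of $H$ are at least $\gamma\in(0,1]$. Let $t_j\ge1$ be integers with $\|O_j\|_{\mathcal P}\le e^{t_j}$, and put $W=(\sum_jt_j^2/\gamma)^{1/2}$. For $0<\delta\le1/2$ there is a Hermitian $G$ with
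$$\|G-\Pi\|_\infty\le\delta,\qquad\|G\|_{\mathcal P}\le(2/\delta)^{8W}.$$

*Proof.* Put $L=\ln(2/\delta)>1$ and $\beta=L/\gamma$, and note that $1\le t_j\le W$. For $|z|<1$ define
$$R(z)=\frac\beta2\sum_j\sinh\frac{t_j}W\left[\frac{1-z^{t_j}}{1+z^{t_j}}(I-O_j)+\frac{1+z^{t_j}}{1-z^{t_j}}O_j\right],\qquad f(z)=e^{-R(z)}=\sum_{k\ge0}f_kz^k.$$
The $f_k$ are Hermitian. Both fractions have positive real part, so $R+R^\dagger\succeq0$ and $\|f(z)\|_\infty\le1$.

Let $z_0=e^{-1/W}$. Using $\coth(u/2)-\tanh(u/2)=2/\sinh u$, we get
$$R(z_0)=\beta H+cI,\qquad c=\frac\beta2\sum_j\Big(\cosh\frac{t_j}W-1\Big)\le\frac L2 .$$
Thus $e^cf(z_0)=e^{-\beta H}$, which is within $e^{-L}$ of $\Pi$.

Set $d=\lceil3LW/2\rceil$ and $G=e^c\sum_{k<d}(z_0^k-z_0^{2d-k})f_k$. Then
$$e^{-\beta H}-G=e^cz_0^d\sum_{k\ge0}z_0^{|k-d|}f_k .$$
The last sum is the limit, as $\varrho\uparrow1$, of the average of $e^{-id\varphi}f(\varrho e^{i\varphi})$ against the Poisson kernel $\sum_{l\in\mathbb Z}z_0^{|l|}e^{il\varphi}$. This kernel is positive with mean one, so the sum has spectral norm at most $1$. Hence $\|G-\Pi\|_\infty\le2e^{-L}=\delta$.

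It remains to bound the Pauli norm. The bracket in $R(z)$ equals
$$\frac{1-z^{t_j}}{1+z^{t_j}}I+\frac{4z^{t_j}}{1-z^{2t_j}}O_j,$$
which has Pauli norm at most $7$ on $|z|=1/e$. Since $\sinh u\le1.2u$ on $[0,1]$, on this circle
$$\|R(z)\|_{\mathcal P}\le4.2\,\beta\sum_jt_j/W\le5LW.$$
Submultiplicativity and Cauchy's estimate give $\|f_k\|_{\mathcal P}\le e^{k+5LW}$. Therefore $\|G\|_{\mathcal P}\le e^{L/2+d+5LW}\le e^{8LW}$. ∎

### B. Lower bound from the spread of the Pauli spectrum

The following bound holds for every pure state.

**Theorem 3 (Spread bound).** Let $\psi$ be pure, and suppose $\mathbb P[Y\le y]\ge p$ and $\mathbb P[Y\ge y+s]\ge p$. If $G$ is Hermitian, $\|G-\psi\|_\infty\le\delta$ and $2\delta+\delta^2<p$, then
$$\|G\|_{\mathcal P}^2\ge p\,(p-2\delta-\delta^2)\,e^{s/2}.$$

*Proof.* In $\psi=2^{-m}\sum_P\langle P\rangle P$, let $A$ collect the terms with $Y\le y$ and $B$ those with $Y\ge y+s$. Let $p_A,p_B\ge p$ be the probabilities of these events. Then $\mathrm{Tr}[A\psi]=\|A\|_F^2=p_A$, and likewise for $B$.

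Since $\psi$ is pure, $\mathrm{Tr}[B\psi A\psi]=p_Ap_B$. Also $\|GAG-\psi A\psi\|_F\le(2\delta+\delta^2)\|A\|_F$. Hence
$$\mathrm{Tr}[BGAG]\ge p_Ap_B-(2\delta+\delta^2)\sqrt{p_Ap_B}\ge p(p-2\delta-\delta^2).$$

On the other hand, $\|A\|_{\mathcal P}=\sum_{Y\le y}\Xi(P)/|\langle P\rangle|\le e^{y/2}$, and $|\mathrm{Tr}[BP]|\le e^{-(y+s)/2}$ for all $P$. Therefore $\mathrm{Tr}[BGAG]\le\|G\|_{\mathcal P}^2e^{-s/2}$. ∎

## IV. Application to fidelity estimation

### A. Arbitrary product targets

A factor close to a stabilizer state has little capacity, but would still contribute $t_j\ge1$ in Theorem 2. We therefore merge many such factors into one observable.

**Lemma 1 (Merging weak factors).** For $i$ in a finite set $B$, let $|\phi_i\rangle\propto|0\rangle+\sum_{y\ne0}\alpha_{iy}|y\rangle$ be a state on at most $q$ qubits. Suppose $\sum_{i,y}|\alpha_{iy}|^2\le1/4$. Then there is an observable $O_B$ whose kernel is spanned by $\bigotimes_i|\phi_i\rangle$, whose other eigenvalues lie in $[1/9,1]$, and which satisfies $\|O_B\|_{\mathcal P}\le2^q|B|$.

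*Proof.* Let $\hat w=\sum_i(I-|0\rangle\langle0|_i)$ count the factors outside $|0\rangle$. The operator
$$S=(I+\hat w)^{-1}=\int_0^1\bigotimes_i\big(uI+(1-u)|0\rangle\langle0|\big)\,du$$
has Pauli norm at most $1$. Put
$$J_{iy}=|0\rangle\langle y|_i-\alpha_{iy}|0\rangle\langle0|_i,\qquad O_B=\frac49\sum_{i,\,y\neq0}J_{iy}^\dagger SJ_{iy}.$$
Each $J_{iy}$ annihilates the product state and has Pauli norm at most $3/2$. This gives the norm bound.

Stack the matrices $S^{1/2}J_{iy}$ into one tall matrix $F=F_0-F_1$, where $F_1$ contains the terms with $\alpha_{iy}$. Then $O_B=\frac49F^\dagger F$ and $\|F_1\|_\infty\le1/2$.

On a basis state with $w\ge1$ factors outside $|0\rangle$, the operator $F_0^\dagger F_0$ acts as $w\cdot\frac1w=1$. So $F_0$ has one singular value $0$ and all others equal to $1$. By Weyl's inequality, all singular values of $F$ except the smallest lie in $[1/2,3/2]$. ∎

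For a pure state $\phi$, define $\mu(\phi)\ge0$ by writing its largest squared overlap with a stabilizer state as $1/(1+\mu)$. After a Clifford unitary, that stabilizer state is $|0\rangle$ and $\mu=\sum_{y\neq0}|\alpha_y|^2$.

**Lemma 2 (Capacity of one factor).** There is $c_q>0$ such that every pure state $\phi$ on at most $q$ qubits satisfies $V(\phi)\ge c_q\,\mu\ln^2(1/\mu)$ if $0<\mu\le1/8$, and $V(\phi)\ge c_q$ if $\mu\ge1/8$.

*Proof.* The identity string has $Y=0$ and probability at least $2^{-q}$. With $Y'$ an independent copy of $Y$, we get $V=\frac12\mathbb E(Y-Y')^2\ge2^{-q}\mathbb EY^2$.

The quantity $\mathbb EY^2$ is continuous in $\phi$ and vanishes only on stabilizer states. Compactness gives the second claim.

For the first claim, a nondiagonal string has $|\langle P\rangle|\le\|\phi-|0\rangle\langle0|\|_{\rm tr}\le2\sqrt\mu$. It therefore has $Y\ge\ln\frac1{4\mu}\ge\frac13\ln\frac1\mu$. The diagonal strings have total probability $\sum_y|\langle y|\phi\rangle|^4\le1/(1+\mu)$. Thus $\mathbb EY^2\ge\frac8{81}\mu\ln^2(1/\mu)$. ∎

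**Theorem 4 (Magic capacity law).** Let $|\psi\rangle=U(|\phi_1\rangle\otimes\dots\otimes|\phi_n\rangle)$, where $n\ge2$, $U$ is a Clifford unitary, and each $\phi_i$ is a pure state on at most $q$ qubits. For $0<\epsilon\le1/6$,
$$\tfrac1{10}\sqrt{V(\psi)}-C(q+\ln n)\;\le\;\ln N(\psi,\epsilon)\;\le\;C_q\big(\sqrt{V(\psi)}+\ln n\big)\ln\tfrac1\epsilon .$$
Here $C$ is universal and $C_q$ depends only on $q$.

*Proof.* Both $N$ and $V$ are Clifford invariant. So we may take $U=I$ and assume that the nearest stabilizer state to each $\phi_i$ is $|0\rangle$. Write $\mu_i=\mu(\phi_i)$ and $V_i=V(\phi_i)$.

*Upper bound.* Factors with $\mu_i=0$ have Pauli norm $1$ and can be tensored on at no cost. If all factors are of this kind, Theorem 1 finishes the proof. For each factor with $\mu_i>1/8$, use the observable $I-\phi_i$ with $t=q+1$. Lemma 2 gives $t^2=O_q(V_i)$.

Sort the remaining factors by decreasing $\mu_i$. Cut them into consecutive blocks $B_1,\dots,B_s$, each of total $\mu$ at most $1/4$ and all but the last of total $\mu$ at least $1/8$. Use the observables $O_{B_j}$ of Lemma 1, with $t_j=\lceil\ln(2^q|B_j|)\rceil$.

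By the ordering, every $i\in B_{j+1}$ has $\mu_i\le1/(4|B_j|)$. For $j\le s-2$, Lemma 2 then gives
$$\sum_{i\in B_{j+1}}V_i\ge\frac{c_q}8\ln^2(4|B_j|)=\Omega_q(t_j^2).$$
The last two blocks have $t_j=O_q(\ln n)$.

All these observables act on disjoint qubits, so Theorem 2 applies with $\gamma=1/9$ and $W=O_q(\sqrt V+\ln n)$. Take $\delta=\epsilon/2$ there and $\eta=\epsilon/2$ in Theorem 1.

*Lower bound.* We have $Y=\sum_iY_i$ with independent $Y_i\ge0$. Since $\mathbb Ee^{Y_i}\le2^q$, Jensen's inequality gives $\mathbb EY_i\le q$. Let $L=q+3+\ln n$. Splitting according to whether $Y_i\le L$,
$$\mathbb E|Y_i-\mathbb EY_i|^3\le LV_i+2^q\max_{y\ge L}y^3e^{-y}\le LV_i+L^3/n .$$

If $\sqrt V<200L$, the claim is trivial. Otherwise the Berry–Esseen error is below $0.01$. The standard normal tail beyond $0.1$ exceeds $0.46$, so each of the events $Y\le\mathbb EY-\sqrt V/10$ and $Y\ge\mathbb EY+\sqrt V/10$ has probability at least $0.45$.

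Take $G$ from Eq. (1) with precision $1/6$ and $\eta=1/30$. Theorem 3 with $\delta=1/5$ gives
$$1500\,N(\psi,1/6)\ge\|G\|_{\mathcal P}^2\ge0.0045\,e^{\sqrt V/10}.$$
Finally, $N(\psi,\epsilon)\ge N(\psi,1/6)$. ∎

**Corollary 1.** Fix $q$ and $\epsilon\le1/6$. A family of targets as in Theorem 4 has $N(\psi,\epsilon)\le\mathrm{poly}(n)$ if and only if $V(\psi)=O(\ln^2n)$.

The term $\ln n$ cannot be dropped from the lower bound. A product of $n$ qubits with $\mu_i=\epsilon^2/(4n)$ is within $\epsilon/2$ of a stabilizer state in spectral norm, so $N=O(1/\epsilon^2)$. Yet Lemma 2 gives $V=\Omega(\epsilon^2\ln^2n)$.

### B. Exact exponent for magic states

**Definition 2 (Flat state).** A pure state $\phi$ on $q$ qubits is *flat* with parameter $r\in(0,1)$ if $|\langle P\rangle|\in\{0,r\}$ for all $P\ne I$. For such a state, put $D=2^q$, $b=r$, $a=-r/(D-1)$, and
$$Q(x)=(x-a)(x-b)(1-ax)(1-bx),\qquad\kappa(\phi)=\sqrt{(1-ab)(1-b^2)}\int_b^1\frac{dx}{\sqrt{Q(x)}} .$$

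In terms of the complete elliptic integral $K(k)$ with modulus $k$,
$$\kappa(\phi)=\sqrt{\frac{1-b^2}{1-ab}}\;K\!\left(\frac{\sqrt{(1-a^2)(1-b^2)}}{1-ab}\right).$$
The standard magic states are flat, as listed in Table I.

| State | $r$ | $\kappa$ |
|---|---|---|
| $T$ state, Bloch vector $(1,1,0)/\sqrt2$ | $1/\sqrt2$ | $K(1/3)/\sqrt3\approx0.934$ |
| Face state, Bloch vector $(1,1,1)/\sqrt3$ | $1/\sqrt3$ | $K(1/2)/\sqrt2\approx1.192$ |
| $CS\lvert+\rangle^{\otimes2}$ | $1/2$ | $\approx1.642$ |
| $CCZ\lvert+\rangle^{\otimes3}$ | $1/2$ | $\approx1.761$ |

*Table I. Constants for flat states.*

The precision enters through a function that does not depend on the state.

**Definition 3 (Precision factor).** An even entire function $E$, real on $\mathbb R$, is *$(\epsilon,\tau)$-admissible* if $|E(s)|\le Ce^{\tau|\mathrm{Im}\,s|}$ for some $C$, and
$$|E(0)-1|\le\epsilon,\qquad|E(\sqrt w)|\le\epsilon\quad(w=1,2,\dots).$$
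Let $\tau(\epsilon)$ be the infimum of the $\tau\ge0$ for which such a function exists.

The following lemma is proved in Appendix A.

**Lemma 3.** Let $0<\epsilon<1/2$.

1. For each $\tau>\tau(\epsilon)$ there are $\epsilon'<\epsilon$ and an $(\epsilon',\tau)$-admissible $E$ with $|E(s)|\le Ce^{\tau|\mathrm{Im}\,s|}/(1+|s|^2)$.
2. We have $0<\tau(\epsilon)\le\mathrm{arccosh}(1/\epsilon-1)$. The upper bound is attained whenever $\epsilon=1/(1+\cosh(\pi/\sqrt j))$ for a positive integer $j$.
3. As $\epsilon\to0$, $\tau(\epsilon)=\sqrt{8\ln(1/\epsilon)}+O(1)$.

**Theorem 5 (Exact exponent).** For every flat state $\phi$ and every fixed $0<\epsilon<1/2$,
$$\lim_{n\to\infty}\frac{\ln N(\phi^{\otimes n},\epsilon)}{\sqrt n}=\kappa(\phi)\,\tau(\epsilon).$$

*Proof.* Write $\kappa=\kappa(\phi)$ and $x_w=b-(b-a)w/n$ for $w=0,\dots,n$. We reduce both bounds to the size, on the unit disc, of a function that approximates $\delta_{w0}$ at the points $x_w$. Constants $C$ below do not depend on $n$.

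*Conformal coordinate.* For a suitable $\omega>0$, there is a conformal map $\chi$ from the unit disc onto the ellipse $\{\cos\vartheta:|\mathrm{Im}\,\vartheta|<\omega\}$. It is real and increasing on $(-1,1)$ and sends $[a,b]$ onto $[-1,1]$. This is the inverse of Schwarz's map of an ellipse to the disc [18], composed with a real Möbius map.

Put $\cos\vartheta=\chi(x)$. Then $|\mathrm{Im}\,\vartheta|/\omega$ is harmonic off $[a,b]$, vanishes on that segment, and tends to $1$ at the unit circle. The differential $dx/\sqrt Q$ is single valued off the segment. It is imaginary along the segment, and also along the circle, where $Q=x^2|x-a|^2|x-b|^2$. Uniqueness in the Dirichlet problem therefore gives
$$\chi(x)=\cosh\left(\omega\,\frac{\int_b^xQ^{-1/2}}{\int_b^1Q^{-1/2}}\right)\quad(b\le x<1),\qquad\text{so}\quad\chi'(b)=\frac{2\omega^2}{(b-a)\kappa^2}.$$

Let $\vartheta_w=\arccos\chi(x_w)\in[0,\pi]$ and $\nu=\kappa\sqrt n/(2\omega)$. Then $\vartheta_w$ increases with $w$, and
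$$\nu\vartheta_w\to\sqrt w\quad\text{as }n\to\infty,\text{ for each fixed }w.\tag{2}$$

*Upper bound.* Let
$$A=\frac rn\sum_{i=1}^n\frac{D\phi_i-I}{D-1},\tag{3}$$
where $\phi_i$ acts on factor $i$. By purity, $\phi$ has $(D-1)/r^2$ nonidentity Pauli terms, so $\|A\|_{\mathcal P}=1$. The eigenvalues of $A$ are the $x_w$, and the eigenprojector for $x_0$ is $\phi^{\otimes n}$.

Fix $\tau>\tau(\epsilon)$ and take $E$ and $\epsilon'$ from Lemma 3(1). The sum
$$p(x)=\sum_{l\in\mathbb Z}E\big(\nu(\vartheta+2\pi l)\big),\qquad\cos\vartheta=\chi(x),$$
is even, entire and $2\pi$-periodic in $\vartheta$. It is therefore an entire function of $\cos\vartheta$, and $p$ is holomorphic on the unit disc. There it satisfies $|p|\le Ce^{\tau\nu\omega}=Ce^{\kappa\tau\sqrt n/2}$.

At $x=x_w$, the terms with $l\ne0$ contribute $O(1/n)$. Choose $w_0$ so that $|E(s)|\le\epsilon'$ for all real $s\ge\sqrt{w_0}-1$. Use Eq. (2) for $w\le w_0$ and the monotonicity of $\vartheta_w$ for $w>w_0$. This gives $\max_w|p(x_w)-\delta_{w0}|\le\epsilon'+o(1)$.

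The Taylor coefficients of $p$ satisfy $|c_j|\le Ce^{\kappa\tau\sqrt n/2}$, and $|x_w|\le r<1$. Dropping the degrees above $n$ thus changes each $p(x_w)$ by $o(1)$. So $G=\sum_{j\le n}c_jA^j$ is within $\epsilon'+o(1)$ of $\phi^{\otimes n}$, and
$$\|G\|_{\mathcal P}\le\sum_{j\le n}|c_j|\le C(n+1)e^{\kappa\tau\sqrt n/2}.\tag{4}$$
Theorem 1 gives $\limsup_n\ln N/\sqrt n\le\kappa\tau$.

*Lower bound.* Suppose $\liminf_n\ln N/\sqrt n<\kappa\tau$, and put $M=\kappa\tau\sqrt n/2=\tau\nu\omega$. Along a subsequence, Eq. (1) with $\eta=1/n$ gives a Hermitian $G$ with $\|G-\phi^{\otimes n}\|_\infty\le\epsilon+1/n$ and $\|G\|_{\mathcal P}\le e^M$. We construct an $(\epsilon,\tau)$-admissible function from these operators.

Let $\sigma=(I-\phi)/(D-1)$. Let $\rho_w$ have $\sigma$ on $w$ uniformly random factors and $\phi$ on the others. Then $|\mathrm{Tr}[G\rho_w]-\delta_{w0}|\le\epsilon+1/n$.

A nonidentity string on one factor has expectations $(0,0)$ or $\pm(b,a)$ in the pair $(\phi,\sigma)$. Hence
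$$\mathrm{Tr}[G\rho_w]=\sum_{j=0}^nc_jk_j,\qquad\sum_j|c_j|\le e^M,$$
with real $c_j$ independent of $w$. Here $k_j$ is the average of $\prod_{i\in S}y_i$ over $j$-element sets $S$, for a vector $y\in\{a,b\}^n$ with $w$ entries equal to $a$. In particular $|k_j|\le r^j$.

Since $y_i^2=(a+b)y_i-ab$ and $\frac1n\sum_iy_i=x_w$,
$$(n-j)k_{j+1}=nx_wk_j-j\big[(a+b)k_j-ab\,k_{j-1}\big].$$
This recurrence defines $k_j$ as a polynomial of degree $j$ in $x=x_w$. As $|a+b|+|ab|\le1$, it also shows that $|k_j(x)|\le\prod_{i<j}\frac{n+i}{n-i}$ on the unit disc.

Let $d=\lceil2M/\ln(1/r)\rceil=O(\sqrt n)$ and $p=\sum_{j\le d}c_jk_j$. The product above is bounded for $j\le d$, so $|p|\le Ce^M$ on the disc. The discarded terms contribute at most $e^{-M}$ at each $x_w$, so
$$\max_w|p(x_w)-\delta_{w0}|\le\epsilon+o(1).\tag{5}$$
The Coppersmith–Rivlin inequality now gives $|p|\le C$ on $[a,b]$.

The function $E_n(s)=p\big(\chi^{-1}(\cos(s/\nu))\big)$ is even and holomorphic on $|\mathrm{Im}\,s|<\nu\omega$. It is bounded by $Ce^{\tau\nu\omega}$ there, and it is real and bounded by $C$ on $\mathbb R$. The three-lines theorem gives $|E_n(s)|\le Ce^{\tau|\mathrm{Im}\,s|}$.

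By Montel's theorem, a subsequence converges locally uniformly to an entire function with the same bound. Since $E_n(\nu\vartheta_w)=p(x_w)$, Eqs. (2) and (5) show that the limit is $(\epsilon,\tau)$-admissible. Hence $\tau\ge\tau(\epsilon)$. ∎

For example, Lemma 3 gives $\tau(\epsilon)=\pi$ at $\epsilon=1/(1+\cosh\pi)\approx0.079$. At this precision,
$$N\big(T^{\otimes n},\epsilon\big)=\exp\Big[\Big(\tfrac{\pi}{\sqrt3}K(\tfrac13)+o(1)\Big)\sqrt n\Big].$$

### C. Sampling access for magic states

The exponent of Theorem 5 can be reached without storing exponentially many Pauli coefficients.

**Algorithm 1 (Smoothed operator shadow for $\phi^{\otimes n}$).**

*Input:* a flat state $\phi$, a precision $\epsilon>1/n$, and copies of $\rho$.

1. Minimize $\|c\|_1$ over $c\in\mathbb R^{n+1}$, subject to $|\sum_jc_jx_w^j-\delta_{w0}|\le\epsilon-1/n$ for $w=0,\dots,n$.
2. Repeat the following $\lceil3n^2\|c\|_1^2\rceil$ times.
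   - Draw $j$ with probability $|c_j|/\|c\|_1$.
   - Draw $j$ signed strings independently from the $\ell_1$ distribution of $A$ in Eq. (3). Write their product as $\xi P$, with $\xi\in\{\pm1,\pm i\}$.
   - Measure $P$ on a fresh copy. Record the outcome times $\|c\|_1\,\mathrm{sign}(c_j)\,\mathrm{Re}\,\xi$.

*Output:* the mean of the records.

Given $j$, the product $\xi P$ has mean $A^j$. Each record therefore has bias at most $\epsilon-1/n$ and modulus at most $\|c\|_1$. Chebyshev's inequality gives correctness, and Eq. (4) shows that the number of copies has the optimal exponent. After one linear program with $O(n)$ variables and constraints, each sample takes $\mathrm{poly}(n)$ arithmetic operations.

## V. Comparison with importance sampling

Table II compares our bounds with the cost $\|h\|_1^2$ of Ref. [3]. For the last row, a qubit with Bloch vector $(\sin\alpha,0,\cos\alpha)$ has Pauli norm $(1+\sin\alpha+\cos\alpha)/2$ and capacity $\Theta(\alpha^2\ln^2(1/\alpha))$.

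| Target | $\ell_1$-sampling [3] | Optimal cost (this work) |
|---|---|---|
| $n$ copies of the $T$ state | $(1.457\ldots)^n$ | $\exp[(\kappa\tau(\epsilon)+o(1))\sqrt n]$, $\kappa\approx0.934$ |
| $n$-qubit Clifford circuit on $\lceil\ln^2n\rceil$ $T$ states and stabilizer inputs | $n^{\Theta(\ln n)}$ | $n^{O(1)}$ |
| $n$ qubits tilted by $\alpha$, with $n^{-1/2}\ll\alpha\le\pi/4$ | $\exp\Theta(n\alpha)$ | $\exp\Theta(\sqrt n\,\alpha\ln(1/\alpha))$ |

*Table II. Sample complexity for Problem 1 at fixed $\epsilon\le1/6$.*

These results do not conflict with Ref. [4], whose lower bound concerns one specific protocol. They show that its exponential dependence on stabilizer entropy is not forced by the measurements that protocol uses.

Our lower bounds depend on the measurement model. By the remark after Theorem 1, Theorem 5 is unchanged if $o(\sqrt n)$ commuting strings are measured jointly on each copy. It does not apply to classical shadows, or to measurements in the target's own product basis.

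## VI. Conclusion

With one Pauli outcome per copy, an operator shadow becomes essentially optimal once the observable is smoothed in spectral norm. For products of bounded-size pure states at fixed precision $\epsilon\le1/6$, the resulting exponent is the square root of the magic capacity, up to constant factors and an additive logarithm. For tensor powers of flat states, its leading term is exactly $\kappa(\phi)\tau(\epsilon)\sqrt n$.

Some structure is needed for the capacity law. Haar-random states have bounded capacity [8], but their nonidentity Pauli expectations are exponentially small, so even distinguishing them from the maximally mixed state takes exponentially many copies in this model. We leave open whether the law extends to gapped ground states, and what the exact constant is for tensor powers of states that are not flat.

## Appendix A: Proof of Lemma 3

**Part 1.** Take an $(\epsilon,\tau-2\eta)$-admissible function with small $\eta>0$, and scale it down so that its value at $0$ is $1-\epsilon$. Multiply it by $\lambda\,(\sin(\eta s)/(\eta s))^2$. Since $\sup_{s\ge1}|\sin(\eta s)/(\eta s)|<1$, choosing $\lambda>1$ close to $1$ makes all errors at most some $\epsilon'<\epsilon$. The new factor supplies the stated decay.

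**Part 2.** The function $\epsilon\cos(\tau\sqrt{s^2-1})$ is admissible when $\cosh\tau=1/\epsilon-1$. This gives the upper bound.

Now let $\epsilon=1/(1+\cosh(\pi/\sqrt j))$, and suppose $\tau(\epsilon)<\tau<\pi/\sqrt j$. Take $E$ and $\epsilon'$ from Part 1. The function $F(v)=E(\sqrt{1+jv^2})$ is entire and bounded by $Ce^{\tau\sqrt j|\mathrm{Im}\,v|}$. It satisfies $|F(k)|\le\epsilon'$ for $k\in\mathbb Z$, and $F(\pm i/\sqrt j)=E(0)$.

The integral of $F(v)/[(v^2+1/j)\sin\pi v]$ over large centered squares through half-integers tends to zero. Summing residues gives
$$E(0)=\frac{\sinh(\pi/\sqrt j)}{\pi\sqrt j}\sum_{k\in\mathbb Z}\frac{(-1)^kF(k)}{k^2+1/j}\le\epsilon'\cosh\frac\pi{\sqrt j}<1-\epsilon,$$
where we used $\sum_k(k^2+y^2)^{-1}=(\pi/y)\coth\pi y$. This contradicts admissibility.

These values of $\epsilon$ tend to $1/2$ as $j\to\infty$. Since $\tau(\cdot)$ is nonincreasing, it is positive on all of $(0,1/2)$.

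**Part 3.** Wu and Yang [19, Lemma 1] proved the following for $1\le d<n$. Among real polynomials of degree at most $d$ with $p(0)=1$,
$$\min_p\sum_{w=1}^np(w)^2=\left[\binom{n+d+1}{d+1}\Big/\binom n{d+1}-1\right]^{-1}.\tag{6}$$
For $d=\lfloor\tau\sqrt n/2\rfloor$, the right side tends to $1/(e^{\tau^2/4}-1)$.

By the Coppersmith–Rivlin inequality, the minimizers are bounded on $[0,n]$ uniformly in $n$. So $p(n\sin^2(s/\sqrt n))$ is a uniformly bounded trigonometric polynomial with frequencies at most $\tau$, and is therefore bounded by $Ce^{\tau|\mathrm{Im}\,s|}$. A subsequential limit is admissible with error $(e^{\tau^2/4}-1)^{-1/2}$. Hence
$$\tau(\epsilon)\le2\sqrt{\ln(1+\epsilon^{-2})}.$$

Conversely, let $E$ be $(\epsilon,\tau)$-admissible and put $E_1(s)=E(s)(\sin s/s)^2$. Define $p_n$ by
$$p_n\big(n\sin^2(s/\sqrt n)\big)=\sum_{l\in\mathbb Z}E_1(s+\pi l\sqrt n).$$
The right side is even, periodic and bounded by $Ce^{(\tau+2)|\mathrm{Im}\,s|}$. So $p_n$ is a real polynomial of degree at most $(\tau+2)\sqrt n/2$.

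We have $|p_n(w)|\le C/(1+w)$ for $0\le w\le n$, and $p_n(w)\to E_1(\sqrt w)$ for each fixed $w$. Thus $p_n(0)\to E(0)\ge1/2$, and dominated convergence gives $\lim_n\sum_{w=1}^np_n(w)^2\le\epsilon^2\pi^2/6$.

Equation (6) now implies $e^{(\tau+2)^2/4}\ge1/(8\epsilon^2)$. For small $\epsilon$, this gives
$$\tau(\epsilon)\ge2\sqrt{\ln\frac1{8\epsilon^2}}-2 .$$
The two bounds together prove Part 3. ∎
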